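# A Polynomial-Time Polylogarithmic Approximation for the Capacity Inverse Minimum Cost Flow Problem with Polynomially Bounded Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacity inverse minimum cost flow problem, the bounds on arc flows must be changed so that a prescribed feasible flow becomes optimal. Under the sum-type weighted Hamming distance, Aman and Tayyebi proved the problem strongly NP-hard even on bipartite networks. We show that it can nevertheless be approximated on every network. For $n$ nodes and integer costs of absolute value at most $C$, we give a randomized algorithm that runs in expected polynomial time and always returns a solution within a factor $O(\log^{25} n\,\log(nC))$ of the optimum. For polynomially bounded costs, which include the hard instances of Aman and Tayyebi, the factor is $O(\log^{26} n)$. The penalties are arbitrary nonnegative rationals.

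**Keywords:** *Combinatorial optimization, minimum cost flow problem, inverse problem, Hamming distance, approximation algorithm, negative cycles*

## 1. Introduction

An inverse optimization problem starts from a feasible solution and asks for the cheapest change of the data that makes this solution optimal; see [12] for a survey. Under a weighted Hamming distance, each changed parameter incurs a fixed penalty, whatever the size of the change.

Our underlying problem is the minimum cost flow problem on a directed graph $G(V,A)$ with $n$ nodes:

$$\min \sum_{(i,j)\in A}c_{ij}x_{ij}\quad\text{s.t.}\quad \sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=b_i\ \ (i\in V),\qquad \boldsymbol l\le \boldsymbol x\le \boldsymbol u. \tag{1}$$

In the capacity inverse minimum cost flow (CaIMCF) problem, a feasible flow $\boldsymbol x^0$ is to be made optimal by changing $\boldsymbol l$ and $\boldsymbol u$. Güler and Hamacher [10] proved it NP-hard under the $l_1$ norm. Aman and Tayyebi [2] solved the bottleneck-type Hamming case in polynomial time and proved that the sum-type case is strongly NP-hard on bipartite networks. They asked for approximation algorithms for the latter. Liu and Yao [14] showed that it is APX-hard.

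The sum-type case amounts to deleting a minimum weight set of arcs that meets every negative cycle. Bérczi et al. [5] studied the parameterized complexity of this problem. Polylogarithmic ratios are known when all cycles are negative [8]. For other special cases, such as length-bounded cuts [3], the published ratios are polynomial in $n$.

Here we obtain the ratio $O(\log^{25}n\,\log(nC))$ in expected polynomial time for all networks with integer costs bounded by $C$ in absolute value. To our knowledge, no polylogarithmic ratio has been published for the general problem, even with polynomially bounded costs.

Several ingredients are borrowed:

- The relaxation uses local marginals in the manner of Sherali and Adams [17]. Solving only the part of a hierarchy that the rounding needs is an idea of Guruswami and Sinop [11].
- The random shifts follow Miller, Peng and Xu [15]. We analyze them as in the noisy maximum mechanism [7].
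- The rebuilding schedule resembles that of Bentley and Saxe [4].
- Lemma 2.3 uses Rademacher–Menshov chaining, and Section 4 uses cost scaling as in [9].

Section 2 formulates the problem and proves two auxiliary lemmas. Section 3 treats small costs, and Section 4 derives the main theorem. Section 5 compares it with earlier results, and Section 6 concludes.

## 2. Preliminaries

We assume that $G$ has no parallel arcs, that the costs are integers with $|c_{ij}|\le C$, where $C\ge1$, and that all other data are rational. Let $H(r,\hat r)=1$ if $r\ne\hat r$, and $0$ otherwise. Given nonnegative penalties $\boldsymbol w^l,\boldsymbol w^u$ and nonnegative limits $\boldsymbol p^l,\boldsymbol q^l,\boldsymbol p^u,\boldsymbol q^u$, the sum-type problem of [2] is

$$\begin{aligned}\min\ &\sum_{(i,j)\in A}\big(w^l_{ij}H(l_{ij},\hat l_{ij})+w^u_{ij}H(u_{ij},\hat u_{ij})\big)\\ \text{s.t. }&\boldsymbol x^0\text{ is optimal for (1) with bounds }\hat{\boldsymbol l},\hat{\boldsymbol u},\\ &\boldsymbol l-\boldsymbol p^l\le\hat{\boldsymbol l}\le\min\{\boldsymbol x^0,\boldsymbol l+\boldsymbol q^l\},\qquad \max\{\boldsymbol x^0,\boldsymbol u-\boldsymbol p^u\}\le\hat{\boldsymbol u}\le\boldsymbol u+\boldsymbol q^u.\end{aligned}\tag{2}$$

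A *potential* $\pi:V\to\mathbb R$ *violates* an arc $e=(v',v)$ if $c^\pi_e:=c_e+\pi(v')-\pi(v)<0$. We use two standard facts [1].

**Lemma 2.1.** A feasible flow is optimal if and only if its residual network has no negative cycle. A network has no negative cycle if and only if some potential violates no arc. If the costs are integers at least $-n$, this potential can be chosen with values in $\{0,\dots,n^2\}$.

Let $E$ be the arc set of the residual network of $\boldsymbol x^0$, so $|E|\le 2n^2$. A forward residual arc has weight $w^u_{ij}$ if $u_{ij}-p^u_{ij}\le x^0_{ij}$. A backward residual arc has weight $w^l_{ij}$ if $l_{ij}+q^l_{ij}\ge x^0_{ij}$. All other residual arcs have weight $\infty$. A *deletion set* is a subset of $E$ of finite weight that meets every negative cycle. The following reformulation is from [2].

**Proposition 2.2.** Problem (2) is equivalent to finding a deletion set of minimum weight.

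**Proof.** Given a deletion set, move the bound belonging to each of its arcs to $x^0_{ij}$. This is feasible for (2) at the same cost. Conversely, the residual arcs that disappear in a solution of (2) form a deletion set, and each of them incurs its own penalty. □

The next lemma limits how much the minimizers of a growing quadratic program can move. Consider programs numbered $\tau=1,\dots,T$. Each minimizes a sum $\sum_\alpha\omega_\alpha x_\alpha^2$, with fixed $\omega_\alpha>0$, over a nonempty polyhedron. Each arises from its predecessor by adding variables, constraints and squared terms. Let $x^\tau$ be a minimizer and $\Phi_\tau$ the optimal value. Define

$$\operatorname{Var}(x_\alpha)=\max\sum_r\big(x_\alpha^{\tau_{r+1}}-x_\alpha^{\tau_r}\big)^2,$$

where the maximum is over increasing sequences of programs that contain the term $\omega_\alpha x_\alpha^2$.

**Lemma 2.3.** $\sum_\alpha\omega_\alpha\operatorname{Var}(x_\alpha)\le2(1+\log_2T)^2\,\Phi_T$.

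**Proof.** For $\tau<\tau'$, the restriction of $x^{\tau'}$ is feasible for program $\tau$. First-order optimality of $x^\tau$ therefore gives

$$\sum_\alpha\omega_\alpha(x^{\tau'}_\alpha-x^\tau_\alpha)^2\le\Phi_{\tau'}-\Phi_\tau,$$

where the sum runs over the terms of program $\tau$.

Every interval $[\tau_r,\tau_{r+1}]$ splits into at most $2(1+\log_2T)$ dyadic intervals. By the Cauchy–Schwarz inequality, $\operatorname{Var}(x_\alpha)$ is at most $2(1+\log_2T)$ times the sum of the squared increments of $x_\alpha$ over all dyadic intervals on which its term is present. For dyadic intervals of one length, the displayed inequality telescopes to at most $\Phi_T$. There are at most $1+\log_2T$ lengths. □

Write $x_+=\max\{x,0\}$ and, for $K\ge0$, put $\chi_K(x)=\mathbf 1[x>0]+Kx_+$. This function is nondecreasing and subadditive, and $\chi_K(ax)\le a\chi_K(x)$ for $a\ge1$.

Given $\rho,P>0$, let $\Theta$ be the periodic function that rises from $0$ to $P$ with slope $\rho$ and returns to $0$ with slope $-1$. Choose $\xi$ uniformly from a period, and define

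$$\operatorname{mix}(x,y)=x+\rho y+\Theta(x-y+\xi).$$

**Lemma 2.4.** For all real $x,y,x',y'$:

(a) $|\operatorname{mix}(x,y)-x-\rho y|\le P$;

(b) $\operatorname{mix}(x,y)-\operatorname{mix}(x',y')\le(1+\rho)\max\{x-x',y-y'\}$;

(c) $\mathbb E\,\chi_K(\operatorname{mix}(x,y)-\operatorname{mix}(x',y'))\le\chi_K(x-x')+\rho\,\chi_{K+1/P}(y-y')$.

**Proof.** Part (a) is clear. The gradient of mix is $(1+\rho,0)$ on rising pieces and $(0,1+\rho)$ on falling pieces, which gives (b).

For (c), start at $(x',y')$. Raise the first coordinate by $\delta_1=(x-x')_+$ and then the second by $\delta_2=(y-y')_+$. By monotonicity, the difference in (c) is at most the sum of the two increments. These are nonnegative and have expectations $\delta_1$ and $\rho\delta_2$.

The first increment is positive only if $\delta_1>0$. The second is positive only if $\delta_2>0$ and a uniformly shifted interval of length $\delta_2$ meets a falling piece. Since the period is at least $P/\rho$, this has probability at most $\rho(1+\delta_2/P)$. Subadditivity completes the proof. □

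**Remark 1.** For rational inputs, $\xi$ can be drawn from a finite set. Take a grid containing all inputs and all breakpoints of $\Theta$, and draw $\xi$ from the midpoints of its cells. Both increments above are affine and nonnegative in $\xi$ on each cell. Hence their expectations and their probabilities of being positive do not change.

## 3. The Small-cost Case

In this section the costs of the residual arcs are integers with $-n\le c_e\le n^2$. We assume that $n$ exceeds a suitable absolute constant, since smaller instances can be solved by enumeration.

**Theorem 3.1.** For such an instance and a rational $B>0$, a randomized algorithm does one of the following in expected polynomial time. It reports correctly that no deletion set has weight at most $B$, or it returns a deletion set of weight $O(\log^{26}n)\,B$.

The relaxation describes a random potential through its marginals on three coordinates. The rounding replaces each variable by a number near its mean, and rarely reverses the order of two variables. To do so, it truncates the variables from above and from below at nearby variables. The interval that remains is usually narrow and only rarely wide, and both cases are handled recursively.

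Including every possible truncation would make the relaxation superpolynomial. We include only those that the current solution needs. A quadratic objective keeps these needs from changing too often.

### 3.1. The relaxation

Let $\Delta_0=4n^2$. The set of *items* is $I=V\times\{-\Delta_0,\dots,\Delta_0\}$, and $N=|I|$. From now on $i,j,z$ denote items. Put

$$\ell=100\lceil\log_2N\rceil,\qquad\kappa=1/\ell,\qquad\rho=\ell^{-8}/3,\qquad\theta=\ell^{-150}.$$

Let $D$ be the least integer with $(2\rho)^D\le N^{-2}$. Then $2D\le\ell$ and $\ell^D=N^{O(1)}$.

The relaxation consists of a rooted tree of *blocks*, of depth at most $2D$. Blocks of depth $2D$ are called *terminal*. Each block has an accuracy $\epsilon$, which is $\ell^{-17}$ at even depth and $\ell^{-21}$ at odd depth. Within a block we write

$$\beta=\epsilon/\ell,\qquad\gamma=\epsilon/\ell^2,\qquad\eta=\epsilon/\ell^4.$$

**Variables of a block.** A block has a *range* $\Delta>0$. For each $J\subseteq I$ with $|J|\le3$, its variables include a nonnegative measure on the vectors $(Y_i)_{i\in J}\in\{0,\dots,\lfloor\Delta\rfloor\}^J$. These measures must agree on common coordinates. Their common total is the *mass* of the block. We write $\mu[\cdot]$ for the integral of a function of at most three coordinates, and set

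$$\bar Y_i=\mu[Y_i],\qquad d(i,j)=\mu[(Y_i-Y_j)_+],\qquad q(i,j)=\mu[Y_i>Y_j],$$

$$a_{zi}=1-\frac{d(i,z)+\kappa\,d(z,i)}{\Delta}.$$

All these quantities are affine in the variables. Always $a_{zi}\le1=a_{ii}$. If the mass is at most $1$, then also $a_{zi}\ge0$.

**The root.** The root has range $\Delta_0$ and mass $1$. Let $\langle h\rangle$ be the point of $[-\Delta_0,\Delta_0]$ nearest to $h$. With additional variables $y_e\ge0$, we require, for all nodes $v$ and all admissible $h$,

$$\begin{gathered}\bar Y_{(v,-\Delta_0)}=0,\qquad\bar Y_{(v,\Delta_0)}=\Delta_0,\qquad\mu[Y_{(v,h)}>Y_{(v,h-1)}+1]=0,\\ q\big((v,h),(v',\langle h+c_e\rangle)\big)\le y_e\quad\text{for }e=(v',v)\in E,\\ y_e=0\ \text{ if }w_e>B,\qquad\sum_{e:\,w_e\le B}w_ey_e\le B.\end{gathered}\tag{3}$$

**Children.** A nonterminal block has a list of *centers*. A center is a nonempty set $Z\subseteq I$ together with an integer $k\ge0$, its *class*. The same set may occur more than once. For $z\in Z$, consider the map $Y_i\mapsto(Y_z-Y_i)_+$. The children of $Z$ are blocks whose marginals on at most two coordinates are prescribed as follows.

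- At even depth, $Z$ has one child, of range $\Delta$. Its marginals are the images of $\mu$ under this map, averaged over $z\in Z$.
- At odd depth, $Z$ has two children. The *narrow* child has range $\rho\Delta$ and uses, in the same way, the restriction of $\mu$ to $Y_z\le\rho\Delta$. The *rare* child has range $\Delta$ and uses $1/\rho$ times the restriction to $Y_z>\rho\Delta$.

These constraints are linear, because each image involves at most three coordinates of the parent.

Let $g_{Zi}$ be the average of $d(z,i)$ over $z\in Z$, and $M_Z$ the average of $\bar Y_z$. Mark the only child or the narrow child with one prime, and the rare child with two. Omitting the doubly primed terms at even depth, we have

$$\bar Y'_i+\rho\bar Y''_i=g_{Zi},\qquad q'(j,i)+\rho\,q''(j,i)\le q(i,j),\qquad g_{Zj}-g_{Zi}\le d(i,j).\tag{4}$$

Moreover, if $Y_i\le Y_j+1$ almost everywhere in the parent, then $Y_j\le Y_i+1$ almost everywhere in each child.

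**The objective.** Each block has a *capacity* $\nu$ and a *weight* $W$. At the root, $\nu=N$ and $W=1$. A child of a center of class $k$ has

$$\nu'=2^{k+2},\qquad W'=\theta W(2^k/\nu)^4.\tag{5}$$

Each nonterminal block also has a set $U\subseteq I$ of *registered* items. Let $\mathcal S=\{1,2,4,\dots,2^{\ell/50}\}$. For $i,j\in U$, $z\in I$ and $s\in\mathcal S$, introduce real variables $t_{js}$, $f_{zjs}$ and $f_{zjis}$ with

$$f_{zjs}\ge a_{zj}-t_{js},\qquad f_{zjis}\ge a_{zj}+\gamma a_{zi}-t_{js}.\tag{6}$$

The block contributes

$$\frac W{\nu^2}\sum_{j\in U}\sum_{s\in\mathcal S}\Big(\nu\,t_{js}^2+\frac\nu s\sum_{z\in I}f_{zjs}^2+\frac1s\sum_{z\in I}\sum_{i\in U}f_{zjis}^2\Big)\tag{7}$$

to the objective. We call the resulting minimization problem (QP). At an optimum, each $f$-variable equals the positive part of its right-hand side in (6).

**Lemma 3.2.** If a deletion set of weight at most $B$ exists, then (QP) is feasible for every tree. If (QP) is feasible and $|U|\le\nu$ in all blocks, then its optimal value is at most $\ell$ times the total weight of the blocks.

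**Proof.** Take the potential $\pi$ given by Lemma 2.1 for the network without the deletion set. At the root, let $Y_{(v,h)}$ be the point of $[0,\Delta_0]$ nearest to $\pi(v)+h$, and let $y$ be the indicator vector of the set. Then (3) holds. The rules for children now define measures on complete vectors in all blocks, and their marginals are feasible.

Since $a_{zi}\le1$, any feasible measures can be completed by $t=2$ and $f=0$. Then (7) is at most $4|\mathcal S|W\le\ell W$. □

Let $\lambda(s)=1+\frac12+\dots+\frac1s$, so that $\lambda(s)\le\ell/50$ for $s\le2^{\ell/50}$. At an optimum of (QP), define

$$\operatorname{val}(Z,j)=\frac1{|Z|}\sum_{z\in Z}a_{zj}+\beta\lambda(|Z|),\qquad\phi_j=\max\Big\{1,\ \max_{s\in\mathcal S}\big(t_{js}+\beta\lambda(s)-3\beta\big)\Big\}.$$

We call $\phi_j$ the *floor* of $j\in U$.

**Lemma 3.3.** If $|U|\le\nu$, then each $j\in U$ has a nonempty set $Z$ with $\operatorname{val}(Z,j)\ge\phi_j$.

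**Proof.** If $\phi_j=1$, take $Z=\{j\}$. Otherwise let $s$ attain the maximum, so that $t_{js}\ge1/2$. Stationarity in $t_{js}$ gives

$$\nu t_{js}=\frac\nu s\sum_zf_{zjs}+\frac1s\sum_{z,i}f_{zjis}.$$

Each $f$ here is at most $1$, and it vanishes unless $z$ lies in $Z=\{z:a_{zj}>t_{js}-\gamma\}$. Thus $|Z|\ge s/4$, and $\lambda(|Z|)\ge\lambda(s)-2$. Hence $\operatorname{val}(Z,j)\ge t_{js}-\gamma+\beta\lambda(s)-2\beta\ge\phi_j$. □

### 3.2. An algorithm for building the tree

The *score* of a center $Z$ of class $k$ at an item $j$ is

$$\psi_{Zj}=\operatorname{val}(Z,j)+4\gamma k.$$

A center is *active* from its creation until it is retired. The children of retired centers stay in (QP).

Each nonterminal block keeps recorded floors $\hat\phi_j$ and recorded scores $\hat\psi_{Zj}$. A score that has not been recorded counts as $-\infty$. The block also keeps a counter, initially zero, for each $k$ with $1\le2^k\le\nu$. Put

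$$R_k(j)=\max\Big(\{\hat\phi_j-2\gamma\}\cup\{\hat\psi_{Zj}:Z\text{ active, of class at least }k\}\Big).$$

In every iteration, some blocks receive a set $L$ of *live* items. A block is *live* if this set is nonempty.

**Algorithm 1.**

**Input:** The residual network and $B$. Initially the tree is the root alone, with $U=\emptyset$.

**Step 1:** Begin a new iteration by solving (QP). If it is infeasible, report this and stop. Otherwise give the root the live set $I$. Apply Steps 2–5 to every live nonterminal block, parents before children.

**Step 2:** If $L\not\subseteq U$, add $L$ to $U$ and go to Step 1.

**Step 3:** Update the records.

- For each $j\in U$ that has no recorded floor or has $|\phi_j-\hat\phi_j|>\gamma$, set $\hat\phi_j=\phi_j$ and add one to every counter.
- For each active center $Z$, of class $k$, and each finite $\hat\psi_{Zj}$ with $|\psi_{Zj}-\hat\psi_{Zj}|>\gamma$, set $\hat\psi_{Zj}=-\infty$ and add one to counters $0,\dots,k$. We say that this score *expires*.
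- If some counter $k$ is now at least $2^k$, take the largest such $k$. Retire all centers of class at most $k$ and reset counters $0,\dots,k$ to zero.

**Step 4:** If some $j_0\in L$ has $\hat\psi_{Zj_0}<\hat\phi_{j_0}-2\gamma$ for every active $Z$, set $k=0$ and $S=\{j_0\}$, and do the following.

- (i) Choose a nonempty $Z\subseteq I$ that maximizes $\sum_{j\in S}\operatorname{val}(Z,j)$. Let
$$Q=\{j\in U:\operatorname{val}(Z,j)+4\gamma k\ge R_{k+1}(j)-3\gamma\}.$$
- (ii) If $|Q|\ge2^{k+1}$, replace $S$ by $2^{k+1}$ elements of $Q$, increase $k$ by one and return to (i).
- (iii) Otherwise create the center $Z$ with class $k$, and record $\hat\psi_{Zj}=\psi_{Zj}$ for all $j\in U$. Add its children, with no registered items, and go to Step 1.

**Step 5:** For $i\in L$, let $\psi_i^*$ be the largest score of an active center at $i$. Give the children of each active center $Z$ the live set
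$$L_Z=\{i\in L:\psi_{Zi}\ge\psi^*_i-\gamma\}.$$

**Step 6 (output):** Once all live nonterminal blocks have completed Step 5 in the same iteration, return the current solution and the live sets.

The maximum in Step 4(i) is found by sorting the items $z$ by $\sum_{j\in S}a_{zj}$ and trying all prefixes. Note that $2^k=|S|\le|U|\le N$. Consequently the *bonus* $b_Z=\beta\lambda(|Z|)+4\gamma k$ of any center is at most $\epsilon/40$.

**Lemma 3.4.** Every live block has mass at most $1$, and every block has $|U|\le\nu$. In Step 5, each $i\in L$ satisfies $1-3\gamma\le\psi_i^*\le1+\epsilon/40$.

**Proof.** We use induction on the depth. The first two claims hold at the root. Consider a block in Step 5 and an item $i\in L$. Step 4 did not apply, so $R_0(i)$ is a recorded score. Therefore

$$\psi_i^*\ge R_0(i)-\gamma\ge1-3\gamma.\tag{8}$$

The upper bound follows from $a_{zi}\le1$ and $b_Z\le\epsilon/40$.

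If $i\in L_Z$, then the average of $1-a_{zi}$ over $Z$ is at most $b_Z+4\gamma\le\epsilon/20$. Hence $g_{Zi}\le\epsilon\ell\Delta/20$. In particular, by (4), the live items of a block of odd depth have $\bar Y_i\le\ell^{-16}\Delta/20$. In such a block, a center with some $i\in L_Z$ satisfies

$$M_Z\le\bar Y_i+g_{Zi}\le\ell^{-16}\Delta/10\le\rho^2\Delta.$$

By Markov's inequality, its rare child has mass at most $1$. Any other child has mass at most that of its parent.

It remains to bound the number of items that ever belong to $L_Z$, for a center $Z$ of class $k$. Suppose that $j\in L_Z$, and that no update concerning $j$ has increased counter $k$ since $Z$ was created. Then $\hat\psi_{Zj}$ still has its original finite value, and $R_{k+1}(j)$ has not decreased. By (8),

$$\hat\psi_{Zj}\ge\psi_{Zj}-\gamma\ge\psi_j^*-2\gamma\ge R_{k+1}(j)-3\gamma.$$

So $j$ belonged to $Q$ when $Z$ was created. There are fewer than $2^{k+1}$ such items. Fewer than $2^k$ other items can occur, since $Z$ is retired when counter $k$ reaches $2^k$. The total is below $2^{k+2}$. □

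A *$k$-epoch* of a block is a maximal period in which its counter $k$ is not reset. A center of class $k$ is active within a single $k$-epoch.

**Lemma 3.5.** When a center $Z$ of class $k$ is created,

$$\sum_{j\in S}\big(\operatorname{val}(Z,j)+4\gamma k-R_k(j)\big)\ge\gamma2^k.\tag{9}$$

At most $2\nu/(\gamma2^k)$ centers of class $k$ are created in one $k$-epoch.

**Proof.** We check (9) at each pass through Step 4(i). For $k=0$, we have $R_0(j_0)=\hat\phi_{j_0}-2\gamma\le\phi_{j_0}-\gamma$, and Lemma 3.3 applies. When $k$ increases, every element of the new $S$ contributes at least $\gamma$ for the previous $Z$, by the definition of $Q$. The new $Z$ does at least as well in total.

Now consider $\sum_j(R_k(j)-\frac12)$, taken over the items with recorded floors. Each term lies in $[0,1]$, so the sum lies in $[0,\nu]$. By (9), a creation in class $k$ raises it by at least $\gamma2^k$. Within the epoch it decreases only through updates counted by counter $k$, each time by at most one. Fewer than $2^k\le\nu$ such updates precede any creation. □

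In particular, a block has at most $4\nu/\gamma\le16N/\gamma$ active centers.

### 3.3. The number of iterations

Consider the first $T$ iterations, in all of which (QP) is feasible. For a block, let $X$ be the expression obtained from (7) by deleting the factor $W$ and replacing each square by the Var of that variable. For an epoch $\mathcal E$, define $X_{\mathcal E}$ in the same way, using only the iterations of $\mathcal E$, including its first and last. For each fixed $k$, the sum of $X_{\mathcal E}$ over the $k$-epochs is at most $X$.

**Lemma 3.6.** Let $Z$ be a center of class $k$ created in the $k$-epoch $\mathcal E$. At most $2^{14}\ell\gamma^{-4}2^{-k}\nu^2X_{\mathcal E}$ of its scores expire.

**Proof.** Let $r=|Z|$, and choose $s\in\mathcal S$ with $2^{12}r\le s<2^{13}r$. Then $\lambda(s)-\lambda(r)\ge7$. We first show that, when $Z$ is created, each $z\in Z$ has a set $S_z\subseteq S$ with

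$$|S_z|\ge2^k/\ell,\qquad f_{zjs}\ge\gamma\quad(j\in S_z).\tag{10}$$

Since $R_k(j)\ge\phi_j-3\gamma$, inequality (9) shows that the average of $\operatorname{val}(Z,j)-\phi_j$ over $S$ is at least $-\beta$.

Let $\bar a_z$ be the average of $a_{zj}$ over $j\in S$, and let $\bar a$ be the average of $\bar a_z$ over $Z$. If $r\ge2$, then removing $z$ does not improve $Z$ in Step 4(i), so $(\bar a-\bar a_z)/(r-1)\le\beta/r$. Thus $\bar a_z\ge\bar a-\beta$, which also holds for $r=1$.

It follows that the numbers $a_{zj}+\beta\lambda(r)-\phi_j$, for $j\in S$, have average at least $-2\beta$. Each is at most $\beta\ell/50$. So at least a fraction $1/\ell$ of them are at least $-3\beta$. For those $j$, the definition of $\phi_j$ gives

$$a_{zj}-t_{js}\ge\beta\big(\lambda(s)-\lambda(r)\big)-6\beta\ge\beta\ge\gamma.$$

This proves (10).

Suppose that the score at $i$ expires. Write $\partial$ for the change of a quantity between the creation of $Z$ and that moment. The block is live at both times, so all $a$-values lie in $[0,1]$. We claim that

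$$\gamma\,|\partial a_{zi}|\le|\partial f_{zjs}|+|\partial f_{zjis}|\qquad(z\in Z,\ j\in S_z).$$

If $f_{zjs}$ is still positive at the later time, then $f_{zjis}-f_{zjs}=\gamma a_{zi}$ at both times. Otherwise $|\partial f_{zjs}|\ge\gamma$. The claim follows in both cases.

Expiry means that the average of $\partial a_{zi}$ over $Z$ exceeds $\gamma$ in absolute value. Squaring and averaging over $j\in S_z$, we obtain

$$\gamma^2\le\frac1r\sum_{z\in Z}(\partial a_{zi})^2\le\frac{2^{14}\ell}{\gamma^22^k}\cdot\frac1s\sum_{z\in Z}\sum_{j\in S}\big((\partial f_{zjs})^2+(\partial f_{zjis})^2\big).$$

Each squared change is at most the Var of that variable within $\mathcal E$. Each score expires at most once. Summing over the at most $\nu$ items $i$ whose scores expire proves the lemma. □

**Proposition 3.7.** Algorithm 1 runs in polynomial time.

**Proof.** Take $T\le2^{\ell^2}$. Fix a block and a class $k$, and count the updates that increase counter $k$.

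There are at most $\nu$ first recordings of floors. Between two recordings of $\phi_j$, some $t_{js}$ changes by more than $\gamma$, so there are at most $\gamma^{-2}\nu X$ further recordings. By Lemmas 3.5 and 3.6, the expiries in a class $k'\ge k$ number $O(\ell\gamma^{-5}4^{-k'}\nu^3X)$. The total number of updates is therefore

$$O(\ell\gamma^{-5})\,2^k(\nu/2^k)^3(1+X).$$

A reset of counter $k$ occurs when a counter $k'\ge k$ reaches $2^{k'}$, and every update counted by $k'$ is counted by $k$. Hence there are $O(\ell\gamma^{-5})(\nu/2^k)^3(1+X)$ $k$-epochs. By Lemma 3.5, the block creates

$$O(\ell\gamma^{-6})(\nu/2^k)^4(1+X)$$

centers of class $k$. Now use (5), sum over $k$, and recall that $\gamma\ge\ell^{-23}$. The children of the block have total weight $O(\ell^{140})\,\theta W(1+X)$.

Let $\mathcal W$ be the total weight of all blocks after $T$ iterations. Lemmas 2.3 and 3.2 show that the sum of $WX$ over the blocks is $O(\ell^5)\mathcal W$. Thus

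$$\mathcal W\le1+O(\ell^{145})\,\theta\,\mathcal W,$$

and so $\mathcal W\le2$.

On the other hand, (5) telescopes. A block of depth $h$ and capacity $\nu$ has weight $(\theta/256)^h(\nu/N)^4$. This is at least $N^{-O(1)}$, because $h\le2D$ and $\ell^D=N^{O(1)}$. Hence there are $N^{O(1)}$ blocks.

Every iteration except the last creates a block or registers an item. So $T\le N^{O(1)}$, which is less than $2^{\ell^2}$. Therefore the algorithm stops after $N^{O(1)}$ iterations.

Each (QP) is a convex quadratic program of polynomial encoding length, whose data contain no numerical values from earlier solutions. An exact rational minimizer of such a program can be computed in polynomial time [13]. □

### 3.4. Rounding

Fix the output of Algorithm 1. For each live block we define random numbers $F_i$, $i\in L$, starting at the bottom of the tree.

In a terminal block, set $F_i=\bar Y_i$.

In any other live block, round the children of all active centers $Z$ with $L_Z\neq\emptyset$ independently. For $i\in L_Z$, put $\tilde g_{Zi}=F'_i$ at even depth. At odd depth, put $\tilde g_{Zi}=\operatorname{mix}(F'_i,F''_i)$, using $P=\ell^{-25}\Delta/3$ and one independent offset $\xi$ for each center.

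Let $\Lambda=\ell^2/40$. Independently draw $\Gamma_Z\in\{0,\dots,\Lambda\}$, with probabilities proportional to $(1+\kappa)^{-\Gamma_Z}$. Set

$$F_i=\max_{Z:\ i\in L_Z}\big(M_Z+\Delta b_Z-(1+\kappa)\tilde g_{Zi}+4\eta\Delta\,\Gamma_Z\big).\tag{11}$$

The first maximizer in a fixed order is the *winner* at $i$.

**Lemma 3.8.** Let $i,j$ be live items of a block. For every outcome, $|F_i-\bar Y_i|\le\epsilon\Delta$. If the block is nonterminal, then also:

(a) $|\tilde g_{Zi}-g_{Zi}|\le\eta\Delta$ whenever $i\in L_Z$.

(b) If $d(i,j)>\gamma\Delta/8$, then $F_i-F_j\le4d(i,j)$.

(c) If $d(i,j)\le\gamma\Delta/8$ and $F_i>F_j$, then the winner $Z$ at $i$ has $j\in L_Z$, and
$$F_i-F_j\le(1+\kappa)(\tilde g_{Zj}-\tilde g_{Zi}).$$

**Proof.** We use induction from the terminal blocks, where the error is zero.

At even depth, the child has error at most $\ell^{-21}\Delta=\eta\Delta$. At odd depth, (4) and Lemma 2.4(a) bound the error by $2\rho\ell^{-17}\Delta+P=\ell^{-25}\Delta=\eta\Delta$. This gives (a).

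Since $\bar Y_z-d(z,i)=\bar Y_i-d(i,z)$, we have

$$\Psi_{Zi}:=M_Z+\Delta b_Z-(1+\kappa)g_{Zi}=\bar Y_i+\Delta(\psi_{Zi}-1).$$

Let $\Psi_i^*$ be the maximum of $\Psi_{Zi}$ over the active centers. A center attaining it has $i\in L_Z$. By (a) and $4\eta\Lambda=\gamma/10$, each term of (11) is within $\gamma\Delta/8$ of $\Psi_{Zi}$. Hence $|F_i-\Psi_i^*|\le\gamma\Delta/8$, and Lemma 3.4 gives $|F_i-\bar Y_i|\le\epsilon\Delta$.

By (4), $\Psi_{Zi}\le\Psi_{Zj}+2d(i,j)$ for every $Z$. Therefore $F_i-F_j\le2d(i,j)+\gamma\Delta/4$, which proves (b).

In case (c), suppose that $j\notin L_Z$. Then $\Psi_{Zj}<\Psi_j^*-\gamma\Delta$, and

$$F_i\le\Psi_{Zj}+\tfrac38\gamma\Delta<\Psi_j^*-\tfrac58\gamma\Delta\le F_j,$$

a contradiction. So $Z$ occurs in (11) for both items. Subtracting its two terms proves (c). □

**Lemma 3.9.** Let $i,j$ be live items of a block of depth $2D-r$, and put $p=\lceil r/2\rceil$.

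(a) If $Y_i\le Y_j+1$ almost everywhere, then always $F_i-F_j\le4(1+\kappa)^{2r}$.

(b) If $0\le K\Delta\le3(D-p)\ell^{25}$, then
$$\mathbb E\,\chi_K(F_i-F_j)\le9\ell^{26}(1+\kappa)^{3r}\big(q(i,j)+(2\rho)^p\Delta\big).$$

**Proof.** Both parts are proved by induction on $r$.

For (a), we have $d(i,j)\le1$ because the mass is at most $1$. This settles $r=0$ and the case of Lemma 3.8(b). In the remaining case, apply Lemma 3.8(c), the induction hypothesis for the pair $(j,i)$, and Lemma 2.4(b). The factor lost is at most $(1+\kappa)(1+\rho)\le(1+\kappa)^2$.

For (b), note that $K\Delta\le\frac32\ell^{26}$.

*Case 1: $r=0$.* If $\Delta<1$, both outputs are zero. Otherwise $\chi_K(F_i-F_j)\le1+K\Delta\le9\ell^{26}\Delta$.

*Case 2: $r>0$ and $d(i,j)>\gamma\Delta/8$.* Here $q(i,j)\ge d(i,j)/\Delta>\gamma/8$. Lemma 3.8(b) gives

$$\chi_K(F_i-F_j)\le(8/\gamma+4K\Delta)\,q(i,j)\le9\ell^{26}q(i,j).$$

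*Case 3: $r>0$ and $d(i,j)\le\gamma\Delta/8$.* For every center with $i,j\in L_Z$, we claim that

$$\mathbb E\,\chi_K(\tilde g_{Zj}-\tilde g_{Zi})\le9\ell^{26}(1+\kappa)^{3(r-1)}\big(q(i,j)+(2\rho)^p\Delta\big).\tag{12}$$

At even depth, this is the induction hypothesis together with (4). At odd depth, apply Lemma 2.4(c). The induction hypothesis covers the narrow child with parameter $K$, and it covers the rare child with parameter $K+1/P$, since $\Delta/P=3\ell^{25}$. The two resulting terms combine as

$$q'(j,i)+(2\rho)^{p-1}\rho\Delta+\rho\big(q''(j,i)+(2\rho)^{p-1}\Delta\big)\le q(i,j)+(2\rho)^p\Delta.$$

This proves (12).

The winner depends on the values $\tilde g$, and we must control this dependence. Let $\zeta_Z$ be the probability that $Z$ wins at $i$ when every $\tilde g$ in (11) is replaced by the corresponding $g$. These numbers are deterministic and sum to one.

Fix all the values $\tilde g$. By Lemma 3.8(a), the replacement changes each term by at most $2\eta\Delta$. Suppose that $Z$ wins and $\Gamma_Z<\Lambda$. If we increase $\Gamma_Z$ by one, then $Z$ wins after the replacement as well. This map on the vectors $\Gamma$ is injective and divides probabilities by $1+\kappa$. Therefore

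$$\Pr[Z\text{ wins at }i\mid\tilde g]\le(1+\kappa)\zeta_Z+(1+\kappa)^{-\Lambda}.$$

There are at most $16N/\gamma$ active centers, and $(1+\kappa)^\Lambda\ge N^{5/2}$. So the right-hand sides sum to at most $(1+\kappa)^2$.

By Lemma 3.8(c),

$$\chi_K(F_i-F_j)\le(1+\kappa)\sum_{Z:\ i,j\in L_Z}\mathbf 1[Z\text{ wins at }i]\;\chi_K(\tilde g_{Zj}-\tilde g_{Zi}).$$

Taking expectations, first over $\Gamma$, and using (12) proves (b). □

**Proof of Theorem 3.1.** Run Algorithm 1. If (QP) becomes infeasible, Lemma 3.2 justifies the negative report. Otherwise compute the numbers $F_i$ of the root.

Choose an integer $\vartheta$ uniformly from $(\Delta_0/4,3\Delta_0/4]$. By (3) and Lemma 3.8, we have $F_{(v,-\Delta_0)}<\vartheta\le F_{(v,\Delta_0)}$ for every node $v$. Define

$$\pi(v)=-\min\{h:F_{(v,h)}\ge\vartheta\}.$$

By Lemma 2.1, the arcs violated by $\pi$ meet every negative cycle.

Suppose that $e=(v',v)$ is violated, and put $h=-\pi(v)$. Then $h+c_e<-\pi(v')$, and hence

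$$F_{(v,h-1)}<\vartheta\le F_{(v,h)},\qquad F_{(v,h)}>F_{(v',\langle h+c_e\rangle)}.$$

Fix $h$. Given $F$, Lemma 3.9(a) and $4(1+\kappa)^{4D}<30$ show that the first condition holds for at most $30$ of the $\Delta_0/2$ thresholds. By Lemma 3.9(b) with $K=0$, the second condition has probability $O(\ell^{26})(y_e+1/N)$. There are $2\Delta_0$ possible values of $h$. Consequently,

$$\Pr[e\text{ is violated}]\le\alpha\,(y_e+1/N),\qquad\text{where }\alpha=O(\ell^{26}).$$

Since $|E|\le2n^2$ and $N\ge8n^3$, the violated arcs with $w_e\le B$ have expected total weight at most $2\alpha B$. The expected number of violated arcs with $w_e>B$ is at most $2n^2\alpha/N\le1/4$. So, with probability at least $1/2$, the violated arcs form a deletion set of weight at most $8\alpha B$. We repeat the rounding until this happens.

Finally, by Remark 1 the rounding uses only rational arithmetic and finite rational distributions. The outputs of a block have a common denominator that divides the product of its children's denominators and an integer of polynomial length. Since there are polynomially many blocks, all numbers have polynomial length. □

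## 4. The General Case

We now allow arbitrary integer costs and apply Theorem 3.1 at successive scales. We start from the bottleneck-type problem, which minimizes the largest weight in a deletion set. It is solvable in polynomial time [2].

**Algorithm 2.**

**Input:** An instance of problem (2).

**Step 1:** Solve the bottleneck-type problem. If it is infeasible, stop. If its optimal value $w^*$ is zero, return its solution. Otherwise set $B=w^*$, $\delta=C$ and $\pi=0$.

**Step 2:** Give each remaining residual arc the cost $\hat c_e=\min\{\lceil nc^\pi_e/\delta\rceil,\ n^2\}$. Apply Theorem 3.1 with these costs. After each negative report, double $B$ and apply it again. Delete the set that is returned.

**Step 3:** Compute an integer potential $\hat\pi$ that violates no remaining arc under $\hat c$. Replace $\pi$ by $\pi+(\delta/n)\hat\pi$, and then $\delta$ by $\delta/n$. If $\delta\ge1/n$, go to Step 2.

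**Step 4 (output):** Move the bound belonging to each deleted arc to the value of $\boldsymbol x^0$ on that arc.

**Theorem 4.1.** Suppose that the costs are integers of absolute value at most $C$. Algorithm 2 runs in expected time polynomial in the input length. If problem (2) is infeasible, it detects this. Otherwise it always returns a feasible solution whose value is at most

$$O\big(\log^{25}n\,\log(nC)\big)$$

times the optimal value. In particular, the ratio is $O(\log^{26}n)$ when $C=n^{O(1)}$.

**Proof.** The bottleneck-type and sum-type problems have the same feasible solutions, so Step 1 is correct. Let $S^*$ be an optimal deletion set and OPT its weight. Then $w^*\le\mathrm{OPT}\le|E|\,w^*$.

We show that $c_e^\pi\ge-\delta$ for all remaining arcs whenever Step 2 begins. This holds initially. When it holds, $-n\le\hat c_e\le n^2$, so Theorem 3.1 applies. After Step 3, the new reduced cost of a remaining arc is at least $c_e^\pi-(\delta/n)\hat c_e>-\delta/n$, in terms of the old $\pi$ and $\delta$. The invariant is therefore preserved.

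Next, consider a simple cycle of remaining arcs that avoids $S^*$. Its original cost is nonnegative. If none of its costs is truncated to $n^2$, then its $\hat c$-cost is nonnegative too. Otherwise its $\hat c$-cost is at least $n^2-n(n-1)>0$. Thus the remaining part of $S^*$ is a deletion set in every application of Theorem 3.1.

It follows that $B$ is doubled only when $B<\mathrm{OPT}$. There are $O(\log n)$ doublings in total, and always $B\le2\,\mathrm{OPT}$.

Step 2 is reached at most $\log_nC+2$ times, and each time it deletes weight $O(\log^{26}n)\,\mathrm{OPT}$. This gives the stated ratio and running time.

At the end, every remaining simple cycle has cost at least $-n\delta>-1$. Its cost is an integer, and is therefore nonnegative. By Proposition 2.2, the output is feasible. □

**Remark 2.** Under the $l_1$ norm, removing a residual arc costs $u_{ij}-x^0_{ij}$ or $x^0_{ij}-l_{ij}$, and other changes are useless; see [2, Remark 1]. With these penalties, Theorem 4.1 also applies to the problem of Güler and Hamacher [10].

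## 5. Comparison of results

Aman and Tayyebi [2] prove strong NP-hardness of problem (2) using instances with costs $0$ and $1$. Theorem 4.1 bounds the extent of this hardness. On every network with polynomially bounded integer costs, bipartite or not, a solution within a polylogarithmic factor can be found in expected polynomial time. This answers their question about approximation algorithms for that range of costs.

A constant ratio is not to be expected. The problem contains the weighted feedback arc set problem [10, 14], which has the same approximability as directed feedback vertex set [8]. A recent preprint [16] proves the latter NP-hard to approximate within every constant. Our proofs do not use this result.

On the algorithmic side, the elementary guarantee is $n$, because a simple cycle has at most $n$ arcs. Better published guarantees concern special cases:

- Feedback arc set, in which every cycle is negative, has ratio $O(\log n\log\log n)$ [8]. This is better than ours on those instances.
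- Length-bounded edge cut, which is obtained by adding one undeletable negative return arc, has ratio $O(n^{2/3})$ for unit lengths [3].
- The discrete time-cost tradeoff problem, in which the paths to be shortened form an acyclic network, has ratio $d/2$ for depth $d$ [6].

The algorithms of [5] treat arbitrary negative cycles exactly, but they are efficient only for small parameter values. Theorem 4.1 imposes no restriction on the network, the signs of the costs or the size of the optimum.

## 6. Conclusion and Future Research

We gave an expected polynomial-time algorithm for the sum-type CaIMCF problem with ratio $O(\log^{25}n\,\log(nC))$ for integer costs bounded by $C$. The result is theoretical: both the exponent in the ratio and the degree of the running time are large, and we have not optimized them.

The ratio is polylogarithmic in $n$ only when $\log C$ is. It remains open whether the dependence on $C$ can be removed, whether the algorithm can be derandomized, and how close the ratio can come to that of feedback arc set.
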